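# Non-branching geodesics and non-existence of optimal transport maps in metric measure spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the absence of branching geodesics is enough to produce optimal maps for the quadratic cost. For geodesic distances on $\mathbb R^n$ which are bi-Lipschitz equivalent to the Euclidean one, with the Lebesgue measure as reference, the answer is positive for $n=2$ and negative for $n\ge3$. For $n\ge4$ our counterexamples show that neither of the two non-branching hypotheses in the Brenier theorem of Ambrosio and Rajala can be omitted.

## 1. Introduction

Let $\mu$ and $\nu$ be probability measures on a geodesic space $(X,d)$. Monge's problem with quadratic cost asks for a minimizer in
$$
\inf\Big\{\int_X d^2(x,T(x))\,d\mu(x)\ :\ T_\#\mu=\nu\Big\}.\tag{1.1}
$$
Kantorovich's relaxation allows the mass at a point to be divided among several destinations, and it always has a solution. One would like to know when this division does not take place. We say that *Brenier's theorem holds* in $(X,d,m)$ if, whenever $\mu\ll m$ and the optimal cost is finite, the optimal plan is unique and induced by a map.

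This is the case in Euclidean spaces [7], Riemannian manifolds [17], Alexandrov spaces [6] and the Heisenberg group [5]. Most results for general spaces combine a non-branching assumption with a control on how $m$ contracts along geodesics. Gigli [13] and Rajala and Sturm [20] obtained this control from curvature-dimension conditions. It was later reduced to measure contraction or qualitative non-degeneracy by Cavalletti and Huesemann [9], Cavalletti and Mondino [10] and Kell [14]. Non-branching is automatic in $\mathrm{RCD}(K,N)$ spaces by a theorem of Deng [11]. Without it, optimal maps may fail to exist even in $\mathrm{CD}(0,N)$ spaces, as shown by Magnabosco [15].

Ambrosio and Rajala [4, Theorem 4.3] took a different route. They consider a *strongly non-branching* space, where distinct geodesics separate at a linear rate, with a doubling measure $m$. They prove that an optimal geodesic plan starting from $\mu\ll m$ is induced by a map provided that

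- **(a)** at $m$-almost every point the space has a non-branching tangent;
- **(b)** for small times the interpolating measures of the plan are absolutely continuous, with entropy bounded from above.

Branching is thus excluded twice, in the space and in its tangents. It is natural to ask whether once would be enough. More basically, can an optimal plan split mass in a space where geodesics never split, if the measure is as regular as one could wish? We know of no earlier example of a non-branching space with a doubling measure in which Brenier's theorem fails.

We answer these questions using distances on $\mathbb R^n$ which are bi-Lipschitz equivalent to the Euclidean one. The Lebesgue measure $\mathscr L^n$ is then Ahlfors regular and supports a $(1,1)$-Poincaré inequality.

Our main result is Theorem 4.1. For $n\ge4$ it gives a strongly non-branching distance of this kind, and two measures whose only optimal plan spreads almost every point over a segment. All the interpolating measures have uniformly bounded densities, so (a) cannot be dropped. A variant of the distance is non-branching and has only strictly convex normed spaces as tangents, so the word "strongly" cannot be dropped either. We then find the dimension in which the phenomenon begins: plain non-branching implies Brenier's theorem in the plane (Theorem 4.3), but not in $\mathbb R^3$ (Theorem 4.4).

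The main construction starts from a planar flow which collapses a family of segments onto a set of positive area. It is modelled on the self-similar flows of Aizenman [1] and Depauw [12]. We turn its trajectories into geodesics, in the spirit of Mañé's Lagrangian $|v-b|^2/2$ associated with a vector field $b$ [16]. Two further devices are needed. First, the instant of collapse is made to depend on the direction of travel. It then occurs at a set of points of positive measure, although each geodesic meets it only at isolated times. Second, we insert very small shortcuts, so that a curve which passes through a collapse is never minimizing. Geodesics can therefore fan out from their initial point but from no other point.

## 2. Non-branching Finsler spaces

Geodesics are always length minimizing. We write $\operatorname{Geo}(X)$ for the set of constant speed geodesics on $[0,1]$, and $e_t(\gamma)=\gamma_t$. The following notions are those of [4].

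**Definition 2.1.** A geodesic space is *non-branching* if two elements of $\operatorname{Geo}(X)$ which agree at time $0$ and at some time in $(0,1)$ are equal. It is *strongly non-branching* if
$$
\liminf_{t\downarrow0}\frac{d(\gamma_t,\gamma'_t)}{t}>0
$$
for all $\gamma,\gamma'\in\operatorname{Geo}(X)$ with $\gamma_0=\gamma_0'$ and $\gamma_1\ne\gamma_1'$.

By concatenating and reversing geodesics, one sees that non-branching needs to be checked only for geodesics which share an initial interval.

Let $F$ be a continuous function on $\mathbb R^n\times\mathbb R^n$ such that the $F(x,\cdot)$ are norms, uniformly comparable to the Euclidean norm. The *Finsler distance* $d$ is the infimum of $\int F(\gamma,\dot\gamma)$ over Lipschitz curves with given endpoints. It is complete and geodesic. By continuity of $F$,
$$
d(x',x'')=(1+o(1))F(x,x''-x')\qquad\text{as }x',x''\to x.
$$
Hence $\int F(\gamma,\dot\gamma)$ is the length of $\gamma$ for $d$, and the only Gromov–Hausdorff tangent at $x$ is $(\mathbb R^n,F(x,\cdot))$. This tangent is non-branching when the norm is strictly convex.

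We shall define $F$ by duality. Points of $\mathbb R^n=\mathbb R^{n-2}\times\mathbb R^2$ are written $x=(u,y)$, and covectors are written $P=(\xi,p)$.

**Definition 2.2.** A continuous function $H$ on $\mathbb R^n\times\{|P|\le2\}$, even in $P$, is an *admissible Hamiltonian* if:

- **(H1)** $|H-\frac12|P|^2|\le\frac18$, and $H-\frac14|P|^2$ is convex in $P$;
- **(H2)** $\partial_xH$ and $\partial_\xi H$ exist and are continuous;
- **(H3)** $H$ is smooth outside a closed set $\Sigma\subset\{p=0\}$, and on $\Sigma$ we have $H=\frac12|\xi|^2$, $\partial_\xi H=\xi$ and $\partial_xH=0$.

For such an $H$ we set
$$
F(x,v)=\max\{P\cdot v:\ H(x,P)\le\tfrac12\}.\tag{2.1}
$$
An *extremal* is a Lipschitz curve $(x(t),P(t))$ in $\{H=\frac12\}$ which satisfies
$$
\dot x\in\partial_PH(x,P),\qquad \dot P=-\partial_xH(x,P)\qquad\text{a.e.},\tag{2.2}
$$
where $\partial_PH$ is the subdifferential.

If $|H-\frac12|P|^2|\le\eta$, then $\sqrt{1-2\eta}\,|v|\le F(x,v)\le\sqrt{1+2\eta}\,|v|$. Along an extremal we have $F(x,\dot x)=P\cdot\dot x$, and the components $u,\xi,p$ are of class $C^1$. Outside $\Sigma$, (2.2) is a smooth differential equation.

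**Proposition 2.3.** *Let $H$ be admissible. For $v\ne0$ the maximum in (2.1) is attained at a single point $P(x,v)$, and $F$ is $C^1$ on $\{v\ne0\}$. Every nonconstant geodesic is, after a bi-Lipschitz change of parameter, the projection of an extremal, which is unique up to a translation of time. If $H$ is everywhere differentiable in $P$, then all the norms $F(x,\cdot)$ are strictly convex.*

*Proof.* By (H1) the sets $\{H(x,\cdot)\le\frac12\}$ are strictly convex and depend continuously on $x$. Thus $P(x,v)$ is unique and continuous, and $\partial_vF=P(x,v)$.

By the multiplier rule, $v=\Lambda w$ with $\Lambda>0$ and $w\in\partial_PH(x,P(x,v))$. The multiplier $\Lambda=\Lambda(x,v)$ is unique. This is clear outside $\Sigma$, while on $\Sigma$ the first component of every subgradient is the unit vector $\xi$. By (H1), $|w|$ is bounded and $P\cdot w\ge\frac12-H(x,0)\ge\frac38$. So $\Lambda$ is comparable to $|v|$. It is continuous, because the subdifferential has a closed graph.

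The subgradient inequality, evaluated at $Q=P(x',v)$, gives
$$
F(x',v)-F(x,v)\le\Lambda(x,v)\big(H(x,Q)-H(x',Q)\big).
$$
Combining this with the same inequality for $x$ and $x'$ exchanged, we obtain
$$
\partial_xF(x,v)=-\Lambda(x,v)\,\partial_xH(x,P(x,v)).
$$
Hence $F$ is $C^1$.

A unit speed geodesic $\gamma$ therefore satisfies the Euler–Lagrange equation in integral form. That is, $P(\gamma,\dot\gamma)$ agrees a.e. with a Lipschitz function whose derivative is $\partial_xF(\gamma,\dot\gamma)$. Taking $\int\Lambda(\gamma,\dot\gamma)$ as the new parameter gives (2.2). Uniqueness holds because (2.2) forces $P=P(x,\dot x)$ and $\Lambda(x,\dot x)=1$.

Finally, suppose that $F(x,v+v')=F(x,v)+F(x,v')$ with $v,v'\neq0$. Then $P(x,v)=P(x,v')$. If $H$ is differentiable in $P$, it follows that $v$ and $v'$ are positive multiples of the same vector. ∎

Our Hamiltonians contain a copy of the cone $|p|$ whose tip is rounded at scale $\delta$ and tilted so as to have gradient $\beta$ at the origin. Fix a radial $\zeta\in C_c^\infty(B(0,1))$ on $\mathbb R^2$, with $0\le\zeta\le1$ and $\zeta=1$ on $B(0,\frac12)$. For $\delta>0$ put
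$$
g(p,\delta,\beta)=\sqrt{\delta^2+|p|^2}-\delta+\zeta(p/\delta)\,\beta\cdot p ,
$$
and put $g=|p|$ for $\delta=0$. From now on, $C$ denotes constants which depend only on $n$ and on fixed cut-off functions.

**Proposition 2.4.** *There is $c_0\in(0,\frac1{12}]$ such that the following hold for $\delta>0$ and $|\beta|\le4c_0$.*

1. *We have $|g|\le C|p|$, $\ |g-|p||\le C\delta$, $\ |\partial_pg|+|\partial_\delta g|\le C$ and $\partial_\beta g=\zeta(p/\delta)p$. At $p=0$ we have $\partial_pg=\beta$.*
2. *If $|v|\le\frac13$, then $\partial_pg=v$ at some $p$ with $|p|<\delta$.*
3. *If $p$ is an affine function of a real variable, and $\delta,\beta$ are smooth functions of it, then*
$$
g''\ge-C\big(|\delta''|+|\delta'||\beta'|+\delta|\beta'|^2+\delta|\beta''|\big).
$$

*Proof.* Write $g=\delta h(q,\beta)$ with $q=p/\delta$. The functions $h_q$, $h-|q|$ and $h-q\cdot h_q$ are bounded, which gives (1).

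On the unit circle $h=\sqrt2-1>\frac13$, while $h(0,\beta)=0$. So $h-q\cdot v$ has an interior minimum in the unit disc, which gives (2).

For $c_0$ small we have $h_{qq}\ge\frac14\mathrm{Id}$ when $|q|\le1$. For $|q|\ge1$ we have $h_{qq}\ge0$ and $h_\beta=0$. With $w=p'-q\delta'$, a computation gives
$$
g''=\delta^{-1}h_{qq}(w,w)+2h_{q\beta}(w,\beta')+\delta''(h-q\cdot h_q)+h_\beta\cdot(2\delta'\beta'+\delta\beta'').
$$
The sum of the first two terms is at least $-C\delta|\beta'|^2$, and (3) follows. ∎

## 3. Geodesics along a collapsing flow

We begin with the planar flow.

**Proposition 3.1.** *There are a smooth field $b\colon(0,\infty)\times\mathbb R^2\to\mathbb R^2$ with $|b|\le1$, vanishing outside $(0,\tau_0]\times[0,1]^2$ for some $\tau_0>0$, a compact nowhere dense set $K\subset\mathbb R^2$, and a compact set $Z=Z^1\times Z^2$ of positive area, with $Z^1$ an interval, for which the following hold. Let $\tau\mapsto Y_\tau(z)$ be the integral curve of $b$ with $Y_{\tau_0}(z)=z$, and let $Y_0=\lim_{\tau\downarrow0}Y_\tau$.*

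1. *Two distinct points $z,z'$ have the same image under $Y_0$ if and only if they lie on one horizontal segment of $Z$. In that case $Y_0(z)\in K$ and*
$$
\liminf_{\tau\downarrow0}\ |Y_\tau(z)-Y_\tau(z')|/\tau>0 .
$$
2. *For every $\tau\ge0$, the map $Y_\tau$ is affine on each horizontal segment of $Z$, and $(Y_\tau)_\#(\mathscr L^2|_Z)\le2\mathscr L^2$.*

*Proof.* Cut the unit square into four equal horizontal strips and move them in two steps, by diagonal affine maps. First halve their widths, pushing the first and third strips into the left half of the square and the other two into the right half. Then double their heights, so that each fills the quadrant in which it lies. The interiors of the four rectangles remain disjoint. Parametrize this motion smoothly by $[0,1]$, with rest near both ends, and let $A$ bound the speed of its points.

Let $q_j=1-2^{-j-2}$, so that $\prod_{j\ge0} q_j\ge\frac12$. The *$j$-core* of a rectangle is the concentric closed rectangle scaled by $q_j$. Multiply the velocity in each moving rectangle by a cut-off which moves with it, is compactly supported in its interior, and equals $1$ on its $j$-core. This gives a smooth field, bounded by $A$, which carries the $j$-cores of the strips affinely onto those of the quadrants.

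The unit square has generation $0$. The $j$-cores of the quadrants of a square of generation $j$ are squares of generation $j+1$. Thus generation $j$ consists of $4^j$ disjoint closed squares of side $\ell_j\in[2^{-j-1},2^{-j}]$. Call their union $K_j$, and put $K=\bigcap K_j$.

Set $\tau_j=2^{1-j}A$. As $\tau$ decreases from $\tau_j$ to $\tau_{j+1}$, run a rescaled copy of the $j$-th motion in every square of generation $j$, and keep all other points at rest. This defines $b$, and $|b|\le1$.

By induction, $Z_j=Y_{\tau_j}^{-1}(K_j)$ is a union of $4^j$ disjoint rectangles of height $2^{-j}\ell_j$ over a common interval of length $2^j\ell_j$. On each of them $Y_{\tau_j}$ is affine, with linear part $\operatorname{diag}(2^{-j},2^j)$. The sets $Z_j$ decrease to a product $Z=Z^1\times Z^2$, and both factors have measure at least $\frac12$.

For $\tau\in[\tau_{j+1},\tau_j]$, the diffeomorphism $Y_\tau$ is affine on each rectangle of $Z_{j+1}$. There its Jacobian is at least $\frac12$, and it multiplies horizontal lengths by at least $2^{-j-1}\ge\tau/(4A)$. This proves (2) for $\tau>0$, and the case $\tau=0$ follows in the limit.

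If $z\notin Z_j$, then $Y_\tau(z)$ is constant and lies outside $K_j$ for $\tau\le\tau_j$. So $Y_0$ is injective outside $Z$, and takes no value in $K$ there. If $z\in Z$, then $Y_\tau(z)$ stays in one square of generation $j$ for all $\tau\le\tau_j$, and hence $Y_0(z)\in K$. Two points of $Z$ thus have the same image exactly when they lie in the same rectangle of every $Z_j$, that is, at the same height. The bound on horizontal lengths completes the proof of (1). ∎

We extend $b$ by $b(-\tau,y)=-b(\tau,y)$. On either side of $\tau=0$ its integral curves are then $\tau\mapsto Y_{|\tau|}(z)$.

For the rest of this section let $n\ge4$. Put $\rho(u)=u/\sqrt{1+|u|^2}$, and define
$$
s=\rho(u)\cdot\xi,\qquad\sigma=D\rho(u)\xi\cdot\xi .
$$
All derivatives of $\rho$ are bounded, and $0<\sigma\le|\xi|^2$ for $\xi\ne0$. Along a line $u+t\xi$ we have $\dot s=\sigma$. So $s$ is a clock which reads zero when the direction $\xi$ is orthogonal to $u$.

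Let $\varepsilon>0$ be small. We treat simultaneously the two choices
$$
\text{(I)}\quad\kappa(s)=\varepsilon,\qquad\qquad\text{(II)}\quad\kappa(s)=\varepsilon s^2 .
$$
Set
$$
\tau(s)=c_0\int_0^s\kappa,\qquad\beta(x,\xi)=c_0\,\sigma\,b(\tau(s),y)\quad\text{for }s\ne0 .
$$
Choose a nonincreasing $N\colon(0,2]\to[1,\infty)$ such that, on $\{|\xi|\le2,\ |s|\ge r\}$, the number $N(r)$ bounds $D_yb(\tau(s),y)$ and the first and second derivatives of $\beta$.

Next we define the shortcuts. Let $W_0\ge0$ be a smooth function on $\mathbb R\times\mathbb R^2$, with derivatives of order at most two bounded by $1$, which is positive exactly on the open set
$$
\big\{(s,y):\ -1<s<0,\ \ \sqrt{|s|}<\operatorname{dist}(y,K)<2\sqrt{|s|}\big\}.\tag{3.1}
$$
Fix a smooth $\chi\colon\mathbb R\to[0,1]$ which vanishes on $(-\infty,-\frac12]$ and equals $1$ on $[0,\infty)$. Put
$$
W(x,\xi)=\varepsilon\chi(\xi_2)W_0(s,y)+\varepsilon\chi(-\xi_2)W_0(-s,y).
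$$
Since $W\ge0$, its gradient vanishes wherever $W$ does. Since also $|D^2_\xi W|\le C\varepsilon$, Taylor's formula gives
$$
|\partial_\xi W|^2\le C\varepsilon W.\tag{3.2}
$$

The gain offered by the shortcuts at scale $r\in(0,2]$ is measured by
$$
\omega(r)=\min\Big\{r^2,\ \min_{y\in K}\ \max_{|y^*-y|\le\tau(r)}\int_{-r/2}^0W_0(s,y^*)\,ds\Big\}.\tag{3.3}
$$
This function is nondecreasing. It is also positive. Indeed, each $y\in K$ is a limit of points $y^*\notin K$, and the integral is positive when $\operatorname{dist}(y^*,K)$ is positive and small. So the inner maximum is a positive continuous function on the compact set $K$.

Finally, choose a smooth even function $\delta$ on $[-2,2]$, with $\delta(0)=0$, which is positive and nondecreasing on $(0,2]$ and satisfies
$$
\delta(s)+|\delta'(s)|+|\delta''(s)|\le\omega(|s|)\,e^{-2N(|s|)}\qquad(s\neq 0).\tag{3.4}
$$
To obtain it, take smooth even functions which are nondecreasing in $|s|$ and vanish exactly on $[-1/j,1/j]$, and sum them with sufficiently small coefficients. Our Hamiltonian is
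$$
H=\tfrac12|P|^2+\kappa(s)G+W,\qquad G=g(p,\delta(s),\beta).\tag{3.5}
$$

**Proposition 3.2.** *For small $\varepsilon$, the function (3.5) is admissible with $\Sigma=\{s=0,\ p=0\}$, and $|H-\frac12|P|^2|\le C\varepsilon$. In case (II) it is everywhere differentiable in $P$.*

*Proof.* The functions $s$ and $\beta$ are odd in $\xi$, so $H$ is even in $P$. The bound on $H-\frac12|P|^2$ follows from $|G|\le C|p|$.

The function $G$ is smooth where $s\ne0$. Near a point with $s=0$ and $p\ne0$ it equals $\sqrt{\delta^2+|p|^2}-\delta$, so it is smooth there too. By Proposition 2.4(1) and (3.4),
$$
|G-|p||\le Cs^2,\qquad|\partial_xG|+|\partial_\xi G|\le C\omega(|s|)\qquad(s\ne0).\tag{3.6}
$$
Hence $G$ is continuous, and $\partial_xG$ and $\partial_\xi G$ exist everywhere, are continuous, and vanish on $\{s=0\}$. This gives (H2) and (H3).

By Proposition 2.4 and (3.4), we have $|\partial_PG|\le C$ and $D^2_PG\ge-C\,\mathrm{Id}$ where $s\ne0$. By continuity the same bounds hold wherever $p\ne0$. Therefore $D_P^2H\ge(1-C\varepsilon)\mathrm{Id}$ on $\{p\ne0\}$. For small $\varepsilon$, the function $H-\frac14|P|^2$ is then convex on all segments which miss $\{p=0\}$. Such segments are dense because $p\in\mathbb R^2$, and (H1) follows.

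In case (II) we have $|\kappa G|\le Cs^2$, so $H$ is differentiable on $\Sigma$ as well. ∎

Let $d$ be the Finsler distance defined by (3.5). Where $p=0$ and $W=0$, the conditions for an extremal reduce to
$$
|\xi|=1,\qquad\dot\xi=0,\qquad\dot u=\xi,\qquad\dot y=\kappa\beta=\Big(\frac{d}{dt}\tau(s)\Big)\,b(\tau(s),y),\tag{3.7}
$$
the last equation holding for $s\neq0$. Conversely, a solution of (3.7) along which $W=0$ is an extremal with $p=0$, and its projection has unit speed.

We now describe the extremals which meet $\Sigma$.

**Proposition 3.3.** *Suppose that an extremal lies in $\Sigma$ at time $0$, at the point $x=(u_0,y_0)$, $P=(\xi,0)$.*

1. *On each side of $0$ on which it is defined, and for small $|t|$, we have $P(t)=(\xi,0)$ and*
$$
x(t)=\big(u_0+t\xi,\ Y_{|\tau(s(t))|}(z)\big),\qquad s(t)=\rho(u_0+t\xi)\cdot\xi .\tag{3.8}
$$
*The point $z\in Y_0^{-1}(y_0)$ may depend on the side.*
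2. *If $y_0\in K$ and the extremal is defined on both sides of $0$, then its projection is not a geodesic.*

*Proof.* (1) We consider $t\ge0$; the other side is symmetric. By (H2) and (H3), the function $s$ is $C^1$ along the extremal and $\dot s(0)=\sigma>0$. So $\dot s\ge\sigma/2$ for small $t$, and we may use $s$ as the parameter. In particular $|y-y_0|=O(s)$.

If $y_0\in K$, this gives $\operatorname{dist}(y,K)<\sqrt s$ for small $s>0$. If $y_0\notin K$, it gives $\operatorname{dist}(y,K)>2\sqrt s$. In both cases $W$ and its gradient vanish along the extremal, by (3.1). The equation for $p$ then yields
$$
\Big|\frac{dp}{ds}\Big|\le N(s)\,\zeta(p/\delta(s))\,|p| .
$$

Suppose that $|p(s_1)|>\delta(s_1)$ for some small $s_1>0$. Since $\delta$ is nondecreasing, $p$ would be constant on $[0,s_1]$, contrary to $p(0)=0$. Hence $|p|\le\delta$. For $0<s<s_1$, Gronwall's inequality and (3.4) now give
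$$
|p(s_1)|\le\delta(s)e^{2N(s)}\le s^2 .
$$
Letting $s\downarrow0$ we get $p(s_1)=0$. So (3.7) applies and gives (3.8).

(2) We first show that slow motion in the variable $y$ is almost free. More precisely, if $|\xi|=1$, $s\ne0$ and $|v|\le\kappa(s)/3$, then
$$
F(x,(\xi,v))\le1-\tfrac12W(x,\xi)+C\omega(|s|).\tag{3.9}
$$
By Proposition 2.4(2) there is $p$ with $|p|<\delta(s)$ and $\kappa\,\partial_pG=v$. Put $P=(\xi,p)$ and $V=(\xi,v)$. By (H1),
$$
H(x,Q)\ge H(x,P)+\partial_PH(x,P)\cdot(Q-P)+\tfrac14|Q-P|^2 .
$$
Consequently
$$
F(x,V)\le\max_Q\big(Q\cdot V+\tfrac12-H(x,Q)\big)\le\tfrac12+P\cdot V-H(x,P)+|V-\partial_PH(x,P)|^2 .
$$
Using $|G|\le C\delta$ and (3.6), the right-hand side is at most $1-W+2|\partial_\xi W|^2+C\omega(|s|)$. For small $\varepsilon$, (3.9) follows from (3.2).

Now return to the extremal. Reversing it if necessary, we may assume $\xi_2\ge0$, so that $W\ge\varepsilon W_0(s,y)$. For small $r$, let $I_r$ be the time interval on which $|s(t)|\le r$. By (1), the curve has length $|I_r|=O(r)$ over this interval, and at both ends $|y-y_0|\le\tau(r)$. Let $y^*$ attain the inner maximum in (3.3) for the point $y_0$.

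We build a competitor with the same endpoints and the same component $u_0+t\xi$. Its second component $\tilde y$ equals $y^*$ while $|\tau(s(t))|\le\tau(r)/2$, and is affine in $\tau$ on the two remaining intervals. Then $|d\tilde y/d\tau|\le4$, so $|\dot{\tilde y}|\le4c_0\kappa\le\kappa/3$. Moreover, $\tilde y=y^*$ while $|s|\le r/2$, and $\dot s\le1$. By (3.9) and (3.3), the length of the competitor is at most
$$
|I_r|-\tfrac\varepsilon2\,\omega(r)+C\omega(r)|I_r| .
$$
This is less than $|I_r|$ when $r$ is small. ∎

**Proposition 3.4.** *The space $(\mathbb R^n,d)$ is non-branching. In case (I) it is strongly non-branching. In case (II) all its tangents are strictly convex normed spaces.*

*Proof.* Suppose that two unit speed geodesics on $[0,\ell]$ agree on $[0,t_0]$, where $0<t_0<\ell$. Their extremals agree up to the corresponding point. If this point is not in $\Sigma$, they agree a little longer, by uniqueness for smooth equations. If it is in $\Sigma$, then $y_0\notin K$ by Proposition 3.3(2). In that case Proposition 3.1(1) leaves only one choice of $z$ in (3.8), and again they agree a little longer. This proves non-branching.

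The assertion about case (II) follows from Propositions 2.3 and 3.2.

Consider case (I). Geodesics with different speeds separate linearly by the triangle inequality. So let $\gamma,\gamma'$ be distinct unit speed geodesics of equal length starting from $x$, with initial covectors $P,P'$. By non-branching they share no initial interval. There are three possibilities.

*Neither extremal starts in $\Sigma$.* Then $P\ne P'$ by uniqueness. The geodesics have initial velocities $v,v'$ with $P=P(x,v)$ and $P'=P(x,v')$, so $v\ne v'$.

*Exactly one extremal, say the first, starts in $\Sigma$.* By (3.8), $P\cdot(\gamma_t-x)=t$. On the other hand, $P\cdot(\gamma'_t-x)=t\,P\cdot v'+o(t)$. Since $P\ne P(x,v')$, we have $P\cdot v'<1$.

*Both extremals start in $\Sigma$.* Then both geodesics have the form (3.8), with $(\xi,z)\ne(\xi',z')$. If $\xi\ne\xi'$, their first components separate linearly. If $\xi=\xi'$, their second components do, by Proposition 3.1(1), because $\tau(s(t))=c_0\varepsilon s(t)$ has positive derivative at $0$.

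In each case $\liminf_{t\downarrow0}|\gamma_t-\gamma'_t|/t>0$. ∎

## 4. Mass transportation in non-branching spaces

### 4.1. Plans and potentials

A *geodesic plan* from $\mu$ to $\nu$ is a probability measure $\pi$ on $\operatorname{Geo}(X)$ with $(e_0)_\#\pi=\mu$ and $(e_1)_\#\pi=\nu$. It is *optimal* if it minimizes $\int d^2(\gamma_0,\gamma_1)\,d\pi$.

We use the following standard facts from [21]. Every optimal plan on $X\times X$ lifts to an optimal geodesic plan, and restrictions of optimal plans are optimal. For a compactly supported optimal plan there is a locally Lipschitz Kantorovich potential $\varphi$ on $X$. It has the property that, for almost every pair $(x,y)$, the function $\frac12d^2(\cdot,y)-\varphi$ attains its minimum at $x$.

We also use Pratelli's theorem [19]: for a continuous cost on Polish spaces and a non-atomic $\mu$, the infimum over maps equals the minimum over plans. So if no optimal plan is induced by a map, the infimum (1.1) is not attained.

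### 4.2. Failure of Brenier's theorem in strongly non-branching spaces

**Theorem 4.1.** *Let $n\ge4$ and $L>1$. There are two $C^1$ Finsler distances on $\mathbb R^n$, both $L$-bi-Lipschitz equivalent to the Euclidean distance, such that:*

- *(I) the first is strongly non-branching;*
- *(II) the second is non-branching, and its tangent at every point is a strictly convex normed space.*

*For each of them there are compactly supported probability measures $\mu,\nu$ with the following properties.*

1. *There is exactly one optimal geodesic plan $\pi$ from $\mu$ to $\nu$.*
2. *For some $M<\infty$ we have $(e_t)_\#\pi\le M\mathscr L^n$ for all $t\in[0,1]$.*
3. *Under $\pi$, the conditional law of $\gamma_1$ given $\gamma_0$ is the uniform distribution on a nondegenerate segment.*

*In particular, Monge's problem (1.1) has no solution.*

*Proof.* We take the distances of Section 3 with $\varepsilon$ small. By Propositions 2.3, 3.2 and 3.4, it remains to construct the measures.

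We start with a Euclidean optimal map in the variable $u$ whose displacement is orthogonal to $u$. Let $\theta(u)=u_2/u_1$ and $u^*=(1,0,\dots,0)$. Fix $c>0$ with $c\|D^2\theta\|\le\frac12$ on $B(u^*,\frac12)$, and put
$$
S_t(u)=u+tc\nabla\theta(u),\qquad S=S_1 .
$$
Since $\theta$ is homogeneous of degree zero, $u\cdot(S(u)-u)=0$. Also $\nabla\theta(u^*)=(0,1,0,\dots,0)$. We can therefore choose a small closed ball $B$ centred at $u^*$ such that, for all $u,u'\in B$,
$$
S(u')-u=\ell\xi\qquad\text{with }\ \ell>0,\quad|\xi|=1,\quad\xi_2\ge\tfrac34 .\tag{4.1}
$$
Put $\varphi=-c\theta$ and $\psi(u')=\frac12|S(u')-u'|^2-\varphi(u')$. The function $u\mapsto\frac12|S(u')-u|^2-\varphi(u)$ has a critical point at $u'$, and its Hessian is at least $\frac12\mathrm{Id}$. Hence
$$
\tfrac12\ell^2\ge\varphi(u)+\psi(u')+\tfrac14|u-u'|^2 .\tag{4.2}
$$

Next we check that the shortcuts do not spoil this inequality. Let $x=(u,y)$ and $x'=(S(u'),y')$, with $y,y'$ arbitrary. With $\xi$ as in (4.1), put $a=|u\cdot\xi|$. Then
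$$
\ell a=|u\cdot(S(u')-S(u))|\le3|u-u'| .
$$
Let $\lambda=\sqrt{1-\varepsilon a^2}$, which is at least $\frac23$ for small $\varepsilon$. Consider the covector $(\lambda\xi,0)$ on the half-space
$$
\Pi=\{(\bar u,\bar y):\ \bar u\cdot\xi\ge u\cdot\xi\}.
$$
There $s\ge-a$ and $\chi(-\lambda\xi_2)=0$. The function $W_0$ vanishes for $s\ge0$ and is at most $s^2/2$, so $W\le\varepsilon a^2/2$. Hence $H\le\frac12$ at this covector, which means that
$$
F(\cdot,V)\ge(\lambda\xi,0)\cdot V\qquad\text{on }\Pi.\tag{4.3}
$$
Any curve from $x$ to $x'$ stays in $\Pi$ after its last visit to $\partial\Pi$. Thus $d(x,x')\ge\lambda\ell$, and so $d^2(x,x')\ge\ell^2-9\varepsilon|u-u'|^2$. For $\varepsilon\le\frac1{36}$, (4.2) now gives
$$
\tfrac12d^2(x,x')\ge\varphi(u)+\psi(u')+\tfrac18|u-u'|^2 .\tag{4.4}
$$

For $u\in B$, let $\xi(u)$ be the direction of $S(u)-u$. For $z\in\mathbb R^2$ define
$$
\gamma^{u,z}_t=\big(S_t(u),\ Y_{\tau(s(u,t))}(z)\big),\qquad s(u,t)=\rho(S_t(u))\cdot\xi(u).
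$$
We have $s(u,0)=0$ and $s(u,t)>0$ for $t>0$. Up to a linear change of time, this curve solves (3.7) with $W=0$. It therefore has constant speed $|S(u)-u|$. By (4.4) it is a geodesic, and its endpoints give equality in (4.4).

Conversely, suppose that the endpoints of $\gamma\in\operatorname{Geo}(\mathbb R^n)$ give equality in (4.4) with $u=u'$. Then $\lambda=1$ and $\gamma$ has length $\ell$. So $\gamma$ lies in $\Pi$ and gives equality in (4.3) almost everywhere. Its extremal thus has $P\equiv(\xi(u),0)$ and $W=0$. By (3.7), $\gamma=\gamma^{u,z}$ for some $z$.

Let $\pi$ be the law of $\gamma^{u,z}$ when $(u,z)$ is uniformly distributed on $B\times Z$. Let $\mu$ and $\nu$ be its initial and final marginals. The integral of $\varphi(u)+\psi(u')$ is the same for all plans from $\mu$ to $\nu$, so (4.4) shows that $\pi$ is optimal. It also shows that every optimal geodesic plan is concentrated on the curves $\gamma^{u,z}$. The map $(u,z)\mapsto\gamma_1^{u,z}$ is continuous and injective on $B\times\mathbb R^2$, so such a plan is determined by $\nu$. This proves (1).

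The map $S_t$ is injective on $B$, with Jacobian at least $2^{2-n}$. Together with Proposition 3.1(2) and Fubini's theorem, this proves (2).

By Proposition 3.1(1), knowing $\gamma_0^{u,z}$ is the same as knowing $(u,z_2)$. The remaining coordinate $z_1$ is independent of these and uniformly distributed on $Z^1$. By Proposition 3.1(2), $\gamma_1^{u,z}$ is an affine function of $z_1$, and it is injective because $\tau(s(u,1))>0$. This proves (3). ∎

The first space satisfies every hypothesis of [4, Theorem 4.3] except (a). The second satisfies (a) and (b), and is non-branching instead of strongly non-branching.

**Remark 4.2.** Restrict $z_1$ to a subinterval of $Z^1$ of relative length $1/k$, and renormalize. The resulting plan is optimal and has the same initial measure $\mu$. At every positive time, however, its density is $k$ times that of $\pi$ on the set which it occupies. This explains why the arguments of [9, 10, 13, 14] do not apply here. They estimate the interpolations of suitably chosen parts of a plan, and a density bound for the whole plan gives no such control.

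### 4.3. Dimensions two and three

In the plane none of the additional hypotheses is needed. We use Moore's theorem [18] that a family of pairwise disjoint triods in the plane is countable. Here a *triod* is a union of three arcs which meet only at a common endpoint. Moore's theorem was applied to level sets of Lipschitz maps in [2]. The idea of grouping geodesics by the initial value of the potential appears in [8].

**Theorem 4.3.** *Let $d$ be a non-branching geodesic distance on $\mathbb R^2$, bi-Lipschitz equivalent to the Euclidean one. Then Brenier's theorem holds in $(\mathbb R^2,d,\mathscr L^2)$.*

*Proof.* It suffices to show that every optimal plan is induced by a map, since uniqueness then follows by averaging two plans. By restriction we may assume that both marginals have compact support. Let $\varphi$ be a Kantorovich potential. Let $\Gamma(x)$ be the set of $y\in\operatorname{spt}\nu$ such that
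$$
\varphi(x')-\varphi(x)\le\tfrac12d^2(x',y)-\tfrac12d^2(x,y)\qquad\text{for all }x'.\tag{4.5}
$$

If $y\in\Gamma(x)$, then (4.5) shows that the ascending slope of $\varphi$ at $x$ is at most $d(x,y)$. Taking $x'$ on a geodesic from $x$ to $y$ shows that the descending slope is at least $d(x,y)$. For a Lipschitz function and a doubling measure, these two slopes agree almost everywhere [3, Section 2]. So for almost every $x$, all points of $\Gamma(x)$ are at the same distance from $x$.

Let $A$ be the Borel set of points at which the slopes agree, $\varphi$ is differentiable, and $\Gamma(x)$ has more than one element. We must show that $A$ is negligible. On $A$ the common distance is positive, so $\nabla\varphi\ne0$. Hence $A$ is the union, over $v\in\mathbb Q^2$, of the sets
$$
A_v=\{x\in A:\ \varphi(x+tv)>\varphi(x)\ \text{ for }0<t\le1\}.
$$

Fix $v$ and $a\in\mathbb R$. To each $x\in A_v\cap\{\varphi=a\}$ attach the segment $[x,x+v]$ and the first halves of two geodesics from $x$ to distinct points of $\Gamma(x)$. Apart from the point $x$, the segment lies in $\{\varphi>a\}$, and by (4.5) the two halves lie in $\{\varphi<a\}$. The halves meet only at $x$, by non-branching. So the three arcs form a triod.

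We claim that the triods attached to distinct points $x,x'$ are disjoint. If their segments met, one of the two points would lie on the segment of the other, which contradicts $\varphi(x)=\varphi(x')$.

Suppose instead that the halves directed to $y\in\Gamma(x)$ and $y'\in\Gamma(x')$ meet at a point $z$. By (4.5),
$$
d(x,z)+d(z,y)=d(x,y)\le d(x',y)\le d(x',z)+d(z,y).
$$
Together with the symmetric inequality, this gives $d(x,z)=d(x',z)$, so equality holds throughout. We obtain two geodesics of equal length which start at $y$, pass through $z$ at the same interior time, and end at $x$ and $x'$. This contradicts non-branching and proves the claim.

By Moore's theorem, $A$ meets every level set of $\varphi$ in a countable set. The coarea formula gives $\int_A|\nabla\varphi|=0$, and therefore $\mathscr L^2(A)=0$. ∎

In dimension three the variable $u$ is a real number, and the clock of Section 3 vanishes only on a plane. Instead, we let the geodesics leave a Cantor set of positive volume through its gaps.

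**Theorem 4.4.** *For every $L>1$ there is a non-branching $C^1$ Finsler distance on $\mathbb R^3$, $L$-bi-Lipschitz equivalent to the Euclidean one and with strictly convex tangents, for which (1.1) has no solution for some compactly supported $\mu\ll\mathscr L^3$ and $\nu$.*

*Proof.* We think of $u\in\mathbb R$ as the height. The symbols $C_j$ and $c_j$ denote positive constants depending only on $j$.

*The Cantor set.* The unit cube is the box of generation $0$. Given a box of generation $j-1$, cut its height interval in two, and cut its base into equal squares of side $w_j$. The resulting products $\hat I\times\hat Q$ are the *cells* of generation $j$. Scaling a cell about its centre by $q_j=1-2^{-j-2}$ gives a *box* $I\times Q$ of generation $j$. Each $w_j$ will be taken very small in terms of $j$ and $w_1,\dots,w_{j-1}$. The points which lie in a box of every generation form a compact set $E$ of positive volume.

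The set $\hat I\setminus I$ consists of a lower interval $J^-$ and an upper interval $J^+$, whose common length depends only on $j$. We call $J^-\times\hat Q$ the *floor* and $J^+\times\hat Q$ the *roof* of the cell. The margin between $Q$ and $\partial\hat Q$ is $4a_j$, where $a_j=2^{-j-5}w_j$. Let $Q^{[i]}$ be the square obtained by enlarging $Q$ by $ia_j$ on each side.

*Floors and roofs.* On each floor put
$$
V=w_j^{3/2}\,\eta(u)\,U(y).
$$
Here $\eta$ is a fixed nonzero bump function with values in $[0,1]$, supported in the middle third of $J^-$. The function $U$ is a cut-off which equals $1$ on $Q^{[1]}$, is supported in $Q^{[2]}$, and satisfies $|\nabla U|\le C/a_j$. For each square $Q$ choose two disjoint closed discs $D_Q^+$ and $D_Q^-$ in the interior of $Q^{[3]}\setminus Q^{[2]}$.

On each roof we choose a smooth planar field $b(u,y)$, supported in the middle third of $J^+$ times $Q^{[3]}$, with $|b|\le C_jw_j$. For each sign, we require its flow across $J^+$ to carry into $D_Q^\pm$ both $D_Q^\pm$ itself and all the discs $D^\pm_{Q'}$ with $Q'\subset Q$ of generation $j+1$.

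To construct it, assign to the centre of each of these disjoint discs a destination in the interior of the appropriate disc $D_Q^\pm$. For generic destinations, the centres do not collide when they move there simultaneously along straight segments. First contract the discs sufficiently about their centres, then translate them. Cutting off the velocity near each disc gives $b$, with a bound which does not depend on the number of discs.

Extended by zero, $b$ and $V$ are continuous on $\mathbb R^3$ and smooth outside $E$, provided the $w_j$ decrease fast enough.

*The Hamiltonian.* Choose $\kappa_j=C_jw_j$ so that $|b|\le c_0\kappa_j$ on the roofs of generation $j$. On each such roof take a compactly supported cut-off $\vartheta$, equal to $1$ on the support of $b$ in that roof, with $|\nabla\vartheta|\le C_j/w_j$. Then choose $\delta_j\in(0,1)$ with $\delta_j|Db|\le w_j$ on these roofs. Define
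$$
R_j=\begin{cases}\zeta(p/\sqrt{w_j})\,\kappa_j\,\vartheta\; g(p,\delta_j,\xi b/\kappa_j)&\text{on roofs of generation }j,\\[2pt]-\zeta(p/\sqrt{w_j})\,V&\text{on floors of generation }j,\end{cases}
$$
and put $R_j=0$ elsewhere. Each $R_j$ is smooth, is even in $P$, and vanishes near $E$. On its support $|g|\le C\sqrt{w_j}$, so Proposition 2.4 gives
$$
\|R_j\|_{C^1}\le\varepsilon_j,\qquad D^2_PR_j\ge-\varepsilon_j\mathrm{Id},\qquad\text{where }\varepsilon_j=C_j\sqrt{w_j}.
$$
We take the $w_j$ so small that $\sum_j\varepsilon_j$ is as small as we wish and $\sum_{i>j}\varepsilon_i\le w_j^2$.

Put $H=\frac12|P|^2+\sum_jR_j$. The series converges in $C^1$, and it is locally finite outside $\Sigma=\{x\in E,\ p=0\}$. So $H$ is admissible. By Proposition 2.3, its distance $d$ has all the stated geometric properties except possibly non-branching.

*Non-branching.* It suffices to show that the extremal of a geodesic cannot meet $\Sigma$ at an interior time. Suppose that it does, over a point $(u_0,y_0)\in E$. After reversing time we may assume that $\xi=1$ there. Nearby we then have $\frac12\le\dot u\le2$, and we use $u$ as the parameter.

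Take a large $j$, and let $I\times Q$ be the box of generation $j$ containing $(u_0,y_0)$. For $u\in I$, only the terms $R_i$ with $i>j$ are present. By (2.2),
$$
|p|+|y-y_0|\le Cw_j^2\tag{4.6}
$$
on $I$. Now follow the extremal downwards through $J^-$. As long as $y\in Q^{[1]}$ and $|p|<\frac12\sqrt{w_j}$, we have $H=\frac12|P|^2-w_j^{3/2}\eta(u)$, so $p$ is constant. Since $w_j^2$ is much smaller than $a_j$, these conditions persist throughout $J^-$, and so does (4.6) with a larger constant.

On $J^-$ we therefore have $\xi^2=1+2w_j^{3/2}\eta-|p|^2$. The length of the geodesic over $J^-$ is thus at least
$$
\int_{J^-}\xi\,du\ \ge\ |J^-|+c_jw_j^{3/2}-Cw_j^4 .
$$
Join the same endpoints by three segments, of which the middle one is vertical, lies over $\partial\hat Q$, and spans the middle third of $J^-$. The norm is Euclidean along this path, so its length is at most $|J^-|+C_jw_j^2$. For $w_j$ small this path is shorter, a contradiction.

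*Rays.* We have $H(x,(1,0))=\frac12-V(x)$ and $\partial_PH(x,(1,0))=(1,b(x))$. So the length of a curve is at least its gain in height. Equality holds exactly for those curves which, parametrized by height, satisfy $dy/du=b(u,y)$ and $V=0$. We call these curves *rays*.

Let $x=(u_0,y_0)\in E$. Let $I_j\times Q_j$ be its box of generation $j$, and let $u_j$ be the top height of the corresponding cell. Consider the integral curve of $b$ which starts at height $u_j$ from a point of $D^\pm_{Q_j}$.

If the box of generation $j-1$ contains another cell above this one, the curve crosses that cell. It runs vertically up to the roof, with $V=0$, and the roof returns it to $D^\pm_{Q_j}$. If $j>1$, the roof of generation $j-1$ then carries it into $D^\pm_{Q_{j-1}}$ at height $u_{j-1}$. By induction, the curve is a ray which avoids $E$, lies in $D^\pm_{Q_i}$ at height $u_i$ for all $i\le j$, and lies in $D^\pm_{Q_1}$ at all heights $u\ge1$.

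Let $j\to\infty$ and apply the Arzelà–Ascoli theorem. We obtain two rays from $x$, one for each sign, which lie in $D^\pm_{Q_i}$ at height $u_i$ for every $i$. By the previous paragraph they avoid $E$ after their initial point. At height $u_0+1$ they reach distinct points $T^+(x)$ and $T^-(x)$. By measurable selection we may take $T^\pm$ to be Borel maps.

*The transport problem.* Let $\mu$ be the normalized Lebesgue measure on $E$, and let $\nu=\frac12(T^+_\#\mu+T^-_\#\mu)$. The plan which divides the mass at $x$ equally between $T^+(x)$ and $T^-(x)$ has cost $1$.

Every plan from $\mu$ to $\nu$ has mean gain in height equal to $1$. By Jensen's inequality its cost is at least $1$, with equality only if almost all mass travels along rays and gains height exactly $1$. The field $b$ is smooth outside $E$, so such a ray ending at $T^\pm(x)$ must start at $x$. The optimal plan is therefore unique, and it is not induced by a map. ∎

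Our constructions leave one case open.

**Question 4.5.** Does Brenier's theorem hold in $(\mathbb R^3,d,\mathscr L^3)$ for every strongly non-branching geodesic distance $d$ which is bi-Lipschitz equivalent to the Euclidean one?
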